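\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Optima of the Delsarte Linear Program via Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li proved that the binary Delsarte linear programs with parameters $(n,2e)$ and $(n-1,2e-1)$ have optima whose Krawtchouk decompositions agree on their common indices, that the first decomposition can be taken symmetric, and that uniqueness of the optimum passes from the second program to the first.
We give a short proof by reading a quasicode as a random vector of signs with nonnegative moments.
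Puncturing deletes a sign and extending appends the product of the signs, so neither operation creates a new moment, and no recurrence for Krawtchouk polynomials is needed.
Adding a reflection argument, we also obtain a self-contained proof of Li's theorem that the binary $(n,d)$ program has a unique optimum when $d>n/2$ or $d\le 2$.
\end{abstract}

\maketitle

\section{Introduction}

To protect messages against noise, one sends only words that differ from each other in many positions.
A binary \emph{code} of length $n$ and minimal distance at least $d$ is a nonempty set of $n$-letter binary words, any two of which differ in at least $d$ positions, and one would like to know how large such a set can be.
Delsarte \cite{delsarte} bounded its size by a linear program, which we now recall.

Write $[a]=\{1,\dots,a\}$.
For $0\le i,j\le n$, the \emph{Krawtchouk polynomials} take the values
\[ K_j(i)=\sum_{k=0}^j(-1)^k\binom{i}{k}\binom{n-i}{j-k}. \]
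For $1\le d\le n$, the $(n,d)$ \emph{Delsarte linear program} is
\begin{align*}
\max\quad & \sum_{i=0}^n A_i\\
\text{such that}\quad & \sum_{i=0}^n A_iK_j(i)\ge 0\quad\text{for all } j\in[n],\\
& A_0=1,\qquad A_i=0\ \text{ for } i\in[d-1],\qquad A_i\ge 0\ \text{ for } i\in[n].
\end{align*}
Following Cohn and Zhao \cite{cohnzhao}, we call a feasible point a \emph{quasicode}.
An \emph{optimum} is a quasicode of maximal objective value.
Li \cite{li} defined the \emph{Krawtchouk decomposition} $b=(b_0,\dots,b_n)$ of a quasicode $A$ by
\[ b_j=\binom{n}{j}^{-1}\sum_{i=0}^n A_iK_j(i). \]

The main results of \cite{li} are a parity theorem and a symmetry theorem, which are combined and refined in \cite[Theorem~5.4]{li}.
For $2\le 2e\le n$, they provide an optimum of the $(n,2e)$ program whose decomposition satisfies $b_j=b_{n-j}$ and becomes, once $b_n$ is dropped, the decomposition of an optimum of the $(n-1,2e-1)$ program.
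Li's plan is to extend and puncture quasicodes as one does codes.
He carries it out with the reciprocity, orthogonality and reflection identities for Krawtchouk polynomials, together with two recurrences linking lengths $n-1$ and $n$, treating even and odd arguments separately.

We prove all four parts of that theorem, as Theorem~\ref{thm:main} below.
We keep Li's plan but remove the calculations.
Once normalized, a quasicode is the weight distribution of a random vector of signs, and $b_j/b_0$ is the expected product of $j$ of the signs.
Every product of coordinates of the extended or punctured vector is already a product of coordinates of the original one, so feasibility is automatic.
The only fact about Krawtchouk polynomials that we use is their definition.

Li also proved that the optimum is unique when $2\lceil d/2\rceil>n-d$, which includes $d>n/2$, and when $d\le2$.
We reprove these results as well, replacing his dual solutions and linear independence arguments by two one-line inequalities.
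In the first range his proof quotes a bound of Dumer and Kapralova \cite{dumer}, for which we give a direct proof by reflection.
We do not revisit his results on the dual program or his computed examples of non-uniqueness.

The tools are familiar ones.
Writing Delsarte's program on the whole cube, instead of on weights, goes back to its identification with a variant of the theta number by McEliece, Rodemich, and Rumsey \cite{mrr} and Schrijver \cite{schrijver}; see Navon and Samorodnitsky \cite{navon} for the Fourier-analytic form.
Bounds of this kind are known to be monotone under homomorphisms: see Cohn and Salmon \cite[Theorem~3.8]{cohnsalmon} for graphs, and Salmon \cite[Proposition~6]{salmon}, who pushes positive definite measures forward along group homomorphisms.
Lemma~\ref{lem:operations} is an elementary instance of that principle, and we prove it from scratch.
Those general results compare optimal values, whereas our purpose is to read off the structure of the optima.

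Section~\ref{sec:prelim} translates quasicodes into random signs.
Section~\ref{sec:unique} proves the uniqueness results.
Section~\ref{sec:decomp} proves the main theorem, and depends only on Section~\ref{sec:prelim}.

\section{Preliminaries on random signs}\label{sec:prelim}

We write binary words as $x\in\{\pm1\}^n$.
The \emph{weight} $|x|$ is the number of entries equal to $-1$, and for $S\subseteq[n]$ we put $x_S=\prod_{k\in S}x_k$.
Sorting the $j$-element sets by how many minus signs they contain turns the definition of $K_j$ into
\begin{equation}\label{eq:kraw}
K_j(|x|)=\sum_{|S|=j}x_S .
\end{equation}

The \emph{moments} of a random vector $X\in\{\pm1\}^n$ are the numbers $\E X_S$.
They determine its law, since
\begin{equation}\label{eq:inversion}
\Prob(X=x)=\E\prod_{k=1}^n\frac{1+x_kX_k}{2}=2^{-n}\sum_{S\subseteq[n]}x_S\,\E X_S .
\end{equation}
Call $X$ \emph{$(n,d)$-admissible} if all its moments are nonnegative and its weight is almost surely either $0$ or at least $d$.
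For such $X$, define
\[ p(X)=\Prob(|X|=0),\qquad A_i(X)=\frac{\Prob(|X|=i)}{p(X)}\quad(0\le i\le n). \]
Here $p(X)\ge2^{-n}$, by \eqref{eq:inversion} with $x=(1,\dots,1)$ and the fact that $\E X_\emptyset=1$.

\begin{example}
Let $X$ be the coordinatewise product of two independent uniform words from a code $\mathcal C$ of minimal distance at least $d$.
Each moment of $X$ is a square, so $X$ is admissible, and $p(X)=1/|\mathcal C|$.
\end{example}

A random vector is \emph{exchangeable} if permuting its coordinates does not change its law.
Its moments $\E X_S$ then depend only on $|S|$.

\begin{lemma}\label{lem:dictionary}
If $X$ is $(n,d)$-admissible, then $A(X)$ is an $(n,d)$ quasicode with objective value $1/p(X)$.
If $X$ is also exchangeable, then the Krawtchouk decomposition of $A(X)$ is given by
\begin{equation}\label{eq:moments}
b_{|S|}=\E X_S/p(X)\qquad\text{for all }S\subseteq[n].
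\end{equation}
Every $(n,d)$ quasicode equals $A(X)$ for some exchangeable $(n,d)$-admissible $X$.
\end{lemma}

\begin{proof}
Taking expectations in \eqref{eq:kraw} gives, for any random $X\in\{\pm1\}^n$,
\[ \sum_{i=0}^n\Prob(|X|=i)\,K_j(i)=\sum_{|S|=j}\E X_S, \]
and the first two claims follow.
Given a quasicode $A$, choose $i$ with probability proportional to $A_i$, and let $X$ be a uniform word of weight $i$.
This $X$ is exchangeable, so the terms on the right are all equal.
Their sum is nonnegative because $A$ is feasible.
Hence $X$ is admissible, and $A(X)=A$ because $A_0=1$.
\end{proof}

We call the vector just constructed the \emph{model} of $A$.
The feasible region is closed, contains $(1,0,\dots,0)$, and is bounded since $\sum_i A_i\le2^n$, so optima exist.
We say that an admissible $X$ is \emph{optimal} if $A(X)$ is an optimum.
By the lemma, this means that $X$ minimizes $p$ among all admissible vectors, exchangeable or not.

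The \emph{extension} of $Z\in\{\pm1\}^{n-1}$ and the \emph{puncturing} of $Y\in\{\pm1\}^n$ are
\[ Z^+=(Z_1,\dots,Z_{n-1},\,Z_1\cdots Z_{n-1}),\qquad Y^-=(Y_1,\dots,Y_{n-1}). \]

\begin{lemma}\label{lem:operations}
Let $d$ be even, with $2\le d\le n$.
If $Z$ is $(n-1,d-1)$-admissible, then $Z^+$ is $(n,d)$-admissible.
If $Y$ is $(n,d)$-admissible, then $Y^-$ is $(n-1,d-1)$-admissible.
Both operations preserve $p$, and both send optimal vectors to optimal vectors.
\end{lemma}

\begin{proof}
Every moment of $Y^-$ is a moment of $Y$.
Every moment of $Z^+$ is a moment of $Z$, since $Z_k^2=1$ gives
\begin{equation}\label{eq:extension}
(Z^+)_S=\begin{cases}Z_S&\text{if }n\notin S,\\ Z_{[n]\setminus S}&\text{if }n\in S.\end{cases}
\end{equation}
Both operations keep weight $0$ at $0$.
Extension rounds the weight up to an even number, so it sends weights at least $d-1$ to weights at least $d$.
Puncturing sends weights at least $d$ to weights at least $d-1\ge1$.
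Thus admissibility and $p$ are preserved.
In particular the two minimum values of $p$ coincide, which gives the last claim.
\end{proof}

\section{Uniqueness of optima}\label{sec:unique}

\subsection{The upper half case}

The next lemma is the case $d>n/2$ of the bound $|K_d(j)|\le|K_d(1)|$ for $j\in[n-1]$, which Li takes from \cite[Corollary~10]{dumer}.
Our proof adapts the classical reflection proof of the ballot theorem (see \cite[Chapter~III]{feller}).

\begin{lemma}\label{lem:ballot}
Let $n/2<d\le n$, and let $U\in\{\pm1\}^n$ be a uniform word of weight $d$.
Then $|\E U_S|\le(2d-n)/n$ whenever $0<|S|<n$.
\end{lemma}

\begin{proof}
Let $j=|S|$.
Since $U$ is exchangeable, we may take
\[ S=\begin{cases}[j+1]\setminus\{2\}&\text{if $j$ is odd},\\ ([j]\setminus\{2\})\cup\{n\}&\text{if $j$ is even}.\end{cases} \]
With this choice, $|S\cap[t]|$ is odd for every even $t$ with $0<t<n$.

Call a word $x$ of weight $d$ \emph{tied} if $x_1+\dots+x_t=0$ for some $t>0$.
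The least such $t$ is even, and $t<n$ because the full sum $n-2d$ is negative.
Negating $x_1,\dots,x_t$ preserves both the weight and this least $t$, so it is an involution on tied words.
It reverses the sign of $x_S$.
Tied words therefore contribute nothing to $\E U_S$, and
\[ |\E U_S|\le\Prob(U\text{ is not tied}). \]
An untied word has all its partial sums negative, so it begins with $-1$.
The same cancellation for $S=\{1\}$ thus gives $\Prob(U\text{ is not tied})=-\E U_1=(2d-n)/n$.
\end{proof}

The two cases of the following theorem together cover the whole range of \cite[Theorem~3.1]{li}, with odd distances written as $d-1$.

\begin{theorem}[Li]\label{thm:upper}
Let $d$ be even, with $n/2<d\le n$.
The $(n,d)$ program has exactly one optimum, given by
\[ A_0=1,\qquad A_d=\frac{n}{2d-n}. \]
The $(n-1,d-1)$ program has exactly one optimum, given by
\[ A_0=1,\qquad A_{d-1}=\frac{d}{2d-n},\qquad A_d=\frac{n-d}{2d-n}, \]
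where the last entry is omitted if $d=n$.
In both cases all other entries vanish.
\end{theorem}

\begin{proof}
Put $p_0=1-n/(2d)>0$.
For any $(n,d)$-admissible $Y$, Plotkin's averaging argument \cite{plotkin} reads
\[ 0\le\sum_{k=1}^n\E Y_k=n-2\,\E|Y|\le n-2d\,(1-p(Y)). \]
So $p(Y)\ge p_0$, and equality forces $|Y|\in\{0,d\}$ almost surely and $\E Y_k=0$ for every $k$.

To attain equality, let $Y$ be $(1,\dots,1)$ with probability $p_0$ and a uniform word of weight $d$ otherwise.
Then $Y_\emptyset=Y_{[n]}=1$ because $d$ is even, and for every other $S$, Lemma~\ref{lem:ballot} gives
\[ \E Y_S\ge p_0-\frac{n}{2d}\cdot\frac{2d-n}{n}=0. \]
Hence every optimal vector has weights $0$ and $d$ with probabilities $p_0$ and $1-p_0$.

If $Z$ is optimal for $(n-1,d-1)$, then $Z^+$ is optimal for $(n,d)$ by Lemma~\ref{lem:operations}.
So $|Z|\in\{0,d-1,d\}$ almost surely, and the last coordinate $(-1)^{|Z|}$ of $Z^+$ has mean zero.
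These three weights therefore have probabilities $p_0$, $\frac12$ and $\frac12-p_0$.
Dividing the probabilities by $p_0$ gives both stated optima.
\end{proof}

\subsection{The cases $d=1$ and $d=2$}

Here we recover the primal statements of \cite[Theorems~3.6 and~3.7]{li}.

\begin{theorem}[Li]\label{thm:small}
The only optimum of the $(n,1)$ program is given by $A_i=\binom ni$.
For $n\ge2$, the only optimum of the $(n,2)$ program is given by $A_i=\binom ni$ for even $i$ and $A_i=0$ for odd $i$.
\end{theorem}

\begin{proof}
By \eqref{eq:inversion}, an admissible $X$ attains the bound $p(X)\ge2^{-n}$ exactly when $\E X_S=0$ for all $S\ne\emptyset$, that is, when $X$ is uniform.
The uniform vector is $(n,1)$-admissible, which settles $d=1$.

Let $Y$ be the model of an $(n,2)$ optimum.
By Lemma~\ref{lem:operations} and the first case, $Y^-$ is uniform and $p(Y)=2^{1-n}$.
Exchangeability gives $\E Y_S=0$ for $0<|S|<n$, and then \eqref{eq:inversion} gives $\E Y_{[n]}=1$.
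Thus $Y=(Y^-)^+$ almost surely, so $Y$ is uniform on the words of even weight.
\end{proof}

\section{Krawtchouk decomposition of optimal quasicodes}\label{sec:decomp}

We now prove the main theorem, \cite[Theorem~5.4]{li}.
Its first two parts are the symmetry and parity theorems.

\begin{theorem}[Li]\label{thm:main}
Let $n$ and $e$ be positive integers with $2e\le n$.
One can choose an optimum $A^E$ of the $(n,2e)$ program and an optimum $A^O$ of the $(n-1,2e-1)$ program, with Krawtchouk decompositions $b^E$ and $b^O$, so that:
\begin{enumerate}[label=(\roman*)]
\item $b^E_j=b^E_{n-j}$ for $0\le j\le n$.
\item $b^O_j=b^E_j$ for $0\le j\le n-1$.
\item For every even $i\in[n]$, with the convention $A^O_n=0$,
\[ A^E_i=A^O_{i-1}+A^O_i\qquad\text{and}\qquad A^O_{i-1}\binom{n-1}{i}=A^O_i\binom{n-1}{i-1}. \]
\item If the $(n-1,2e-1)$ program has no optimum other than $A^O$, then the $(n,2e)$ program has no optimum other than $A^E$.
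\end{enumerate}
\end{theorem}

\begin{proof}
Take any optimal $Z$ for $(n-1,2e-1)$.
Set $A^E=A(Z^+)$, let $Y$ be the model of $A^E$, and set $A^O=A(Y^-)$.
Both are optima by Lemma~\ref{lem:operations}.

(i) Like $Z^+$, the vector $Y$ has even weight.
So $Y_S=Y_{[n]\setminus S}$, and \eqref{eq:moments} applies.

(ii) The vector $Y^-$ is exchangeable, has the same $p$ as $Y$, and has the same moments for $S\subseteq[n-1]$.
Apply \eqref{eq:moments} again.

(iii) Let $W$ be the model of any $(n,2e)$ quasicode.
Given $|W|=i$, its last sign is $-1$ with probability $i/n$.
Since $p(W^-)=p(W)$, it follows that
\begin{equation}\label{eq:puncture}
A_i(W^-)=\frac{n-i}{n}\,A_i(W)+\frac{i+1}{n}\,A_{i+1}(W)\qquad(0\le i\le n-1).
\end{equation}
Take $W=Y$, which has no odd weights.
For even $i\in[n]$ we get $A^O_{i-1}=\frac in A^E_i$ and $A^O_i=\frac{n-i}{n}A^E_i$.
Both identities follow, the second because $i\binom{n-1}{i}=(n-i)\binom{n-1}{i-1}$.

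(iv) Let $W$ be the model of any $(n,2e)$ optimum.
Then $W^-$ is optimal, so the hypothesis gives $A(W^-)=A^O=A(Y^-)$.
Starting from $A_0(W)=1$, equation \eqref{eq:puncture} determines $A_1(W),\dots,A_n(W)$ in turn from $A(W^-)$.
Hence $A(W)=A(Y)=A^E$.
\end{proof}

The equivalence of the two programs under a symmetry constraint, \cite[Proposition~5.5]{li}, follows in the same way.
Note that the objective value of a quasicode is $b_0$, which truncation preserves.

\begin{proposition}[Li]
Let $n$ and $e$ be positive integers with $2e\le n$.
Dropping $b_n$ is a bijection from the decompositions of $(n,2e)$ quasicodes satisfying $b_j=b_{n-j}$ for $0\le j\le n$ onto the decompositions of $(n-1,2e-1)$ quasicodes satisfying $b_j=b_{n-j}$ for $j\in[n-1]$.
\end{proposition}

\begin{proof}
As in part (ii) above, puncturing a model drops $b_n$, so the map takes values in the second set.
It is injective because $b_n=b_0$.
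Given $b$ in the second set, let $Z$ be the model of its quasicode, and put $b_n=b_0$.
By \eqref{eq:moments} and \eqref{eq:extension}, the ratio $\E(Z^+)_S/p(Z^+)$ is either $b_{|S|}$ or $b_{n-|S|}$, and these are equal.
By \eqref{eq:kraw}, the quasicode $A(Z^+)$ therefore has decomposition $(b_0,\dots,b_n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{cohnsalmon}
H.~Cohn and A.~Salmon, \emph{Sphere packing bounds via rescaling}, arXiv:2108.10936, 2021.

\bibitem{cohnzhao}
H.~Cohn and Y.~Zhao, \emph{Energy-minimizing error-correcting codes}, IEEE Trans. Inform. Theory \textbf{60} (2014); arXiv:1212.1913.

\bibitem{delsarte}
P.~Delsarte, \emph{Bounds for unrestricted codes, by linear programming}, Philips Res. Rep. \textbf{27} (1972), 272--289.

\bibitem{dumer}
I.~Dumer and O.~Kapralova, \emph{Spherically punctured biorthogonal codes}, IEEE Trans. Inform. Theory \textbf{59} (2013).

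\bibitem{feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed., Wiley, 1968.

\bibitem{li}
R.~Li, \emph{Unique optima of the Delsarte linear program}, Des. Codes Cryptogr. \textbf{91} (2023); arXiv:2204.06090. Statement numbers refer to the arXiv version.

\bibitem{mrr}
R.~J. McEliece, E.~R. Rodemich, and H.~C. Rumsey, Jr., \emph{The Lov\'asz bound and some generalizations}, J. Combin. Inform. System Sci. \textbf{3} (1978), 134--152.

\bibitem{navon}
M.~Navon and A.~Samorodnitsky, \emph{On Delsarte's linear programming bounds for binary codes}, Proc. 46th IEEE Symposium on Foundations of Computer Science, 2005, 327--336.

\bibitem{plotkin}
M.~Plotkin, \emph{Binary codes with specified minimum distance}, IRE Trans. Inform. Theory \textbf{6} (1960), 445--450.

\bibitem{salmon}
A.~Salmon, \emph{Linear programming bounds for fibered sphere packings}, arXiv:2607.25254, 2026.

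\bibitem{schrijver}
A.~Schrijver, \emph{A comparison of the Delsarte and Lov\'asz bounds}, IEEE Trans. Inform. Theory \textbf{25} (1979), 425--429.

\end{thebibliography}

\end{document}
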